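# Marginal Minima and Frozen Learning in the Wide Spherical Tree-Committee Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica theory predicts that the training loss of a two-layer network can have a glassy phase, with full replica symmetry breaking and marginally flat minimizers. We solve such a phase rigorously. The model is the teacher–student tree-committee classifier with erf hidden units of a common norm, square loss, and $\alpha\ge2$ Gaussian examples per weight. The input dimension is sent to infinity before the width. For every value of the norm we determine the minimal training loss, together with the test error and bulk Hessian spectrum of all near-minimizers. Below a critical norm, the bulk of the Hessian has a gap and the normalized teacher overlap grows with the norm. Above it, the gap is closed, the Parisi order parameter has a continuous part, and the overlap is exactly frozen. The test error then increases with the norm, so that on a fixed dataset minimizers of large norm are both flatter and worse. We also prove that noisy gradient descent, with a slowly increasing norm and residuals clipped at a large constant, reaches the global minimum to any fixed accuracy in both phases. The number of steps does not depend on the input dimension.

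## 1. Introduction

Does a network still learn anything once its minima have become flat? Flatness is an old candidate explanation of generalization [2], and a disputed one [3]. Teacher–student models are a natural place to test it, since both curvature and test error can be computed there.

Annesi, Straziota and Malatesta [1] carried out this computation for the tree committee machine with the replica method, building on [4, 5]. In classification they found a phase with full replica symmetry breaking (FRSB). In it the Hessian is marginal, as in the perceptron [6], and flatness no longer tracks the test error. Their gradient-descent simulations agree with the equilibrium prediction even there. They vary the size of the dataset, and leave the fixed-data question open.

Rigorous results stop short of this phase. Those of [7, 8, 9] on non-convex empirical risk minimization (ERM) are sharp in replica symmetric (RS) regimes. Montanari and Zhou [10] compute the errors reached by a message-passing algorithm beyond that regime, and state the global optimum as a conjecture. For Gaussian nonlinear least squares without a teacher, Montanari and Subag [12] extend Subag's Hessian descent [11] and prove it optimal among Lipschitz algorithms [13]. The glassy ground state of that model was predicted in [14]. Variational formulas for perceptrons were obtained recently [15, 18], but such a formula does not by itself identify the type of symmetry breaking or provide an algorithm.

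**Contributions.** We consider the classifier of [1] with $\alpha\ge2$ and hidden units of equal norm, in the same order of limits.

First, we prove the FRSB prediction for the training loss and the test error (Theorem 1). The solution is explicit, and the "no overlap gap" property on which algorithmic results usually rest is proved rather than assumed. Secondly, we show that every method that descends to approximate local minima of a clipped loss, while slowly raising the norm, reaches the global minimum (Theorem 2). Finally, we obtain the bulk Hessian spectrum of all near-minimizers (Theorem 3). This gives a relation at fixed data: the gap closes exactly when the normalized teacher overlap stops growing (Corollary 4).

Several ideas are borrowed.

- The differential equation (5) is the Hessian-descent equation of [12].
- The lower bound combines Guerra's interpolation [23], Mourrat's contact-point argument [16] and Panchenko's synchronization [17]. Related arguments for perceptrons appear in [15, 18].
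- Sellke used the edge of the Hessian to control local dynamics in pure spherical models [19], and related marginality to FRSB in spherical spin glasses [20].
- Our count of local minima is a volume version of the Kac–Rice arguments in [8, 9, 21].
- The freezing of the overlap is an analogue of the Parisi–Toulouse hypothesis [22].

## 2. The Model

Let $N=nK$ and $P/N\to\alpha$. Each of the $P$ inputs consists of independent standard Gaussian vectors $x^\mu_1,\dots,x^\mu_K\in\mathbb R^n$. The teacher is given by unit vectors $\theta_l\in\mathbb R^n$. The labels and student outputs are

$$y^\mu=\operatorname{sign}\sum_l\operatorname{erf}(\theta_l\cdot x_l^\mu),\qquad \hat y^\mu=\frac1{\sqrt K}\sum_l\operatorname{erf}\Big(\frac{w_l\cdot x_l^\mu}{\sqrt n}\Big).$$

Second-layer weights $\pm1$ can be absorbed into the inputs. We impose $|w_l|^2=nQ$ for all $l$, an equality that is part of the ansatz in [1]. With $r_\mu=\hat y^\mu-y^\mu$, the training loss is $E=P^{-1}\sum_\mu r_\mu^2$. The regularized loss of [1] equals $\frac N2(E+\lambda Q)$.

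It is convenient to use the normalized variables

$$\rho=\frac{2Q}{1+2Q},\qquad v_l=\sqrt{\frac{2(1-\rho)}n}\,w_l,\qquad f(u)=\operatorname{erf}\frac{u}{\sqrt{2(1-\rho)}}.$$

Then $v$ ranges over $\mathcal S_\rho=\{|v_l|^2=\rho\text{ for all }l\}$, and unit $l$ outputs $f(v_l\cdot x_l)$. Write $\operatorname{av}$ for the average over $l$, and $m_l=v_l\cdot\theta_l$ for the normalized teacher overlaps. The arcsine kernel of the erf function gives

$$\mathbb E\,\hat y(v)\hat y(v')=\operatorname{av}\xi(v_l\cdot v_l'),\qquad \xi(q)=\tfrac2\pi\arcsin q. \tag{1}$$

This remains true when different units have different radii. The teacher corresponds to $\rho=2/3$. The test error $\epsilon_g(v)$ is the probability that $\operatorname{sign}\hat y\ne y$ on a fresh input. "With high probability" (whp) always refers to $N\to\infty$ at fixed $K$.

## 3. The ERM Estimator

### 3.1 Order parameters

Set $\kappa=(\arcsin\frac23)^{-1/2}$, $D(m)=\kappa\,\xi(\sqrt{2/3}\,m)$ and $F(s)=D(\sqrt s)$. For $0<s<q<1$ define

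$$Y(q,s)=1+\xi(q)-2F(s),\qquad A(q,s)=\frac{\xi'(q)Y(q,s)}{4(q-s)F'(s)^2}, \tag{2}$$

$$E_{\rm RS}(q,s)=\Big(\sqrt{Y(q,s)}-\sqrt{\xi'(q)(q-s)/\alpha}\Big)^2. \tag{3}$$

Appendix B shows that $A(q,s)=\alpha$ has a unique solution $s(q)$. It increases strictly up to a point $\rho_c$, where it attains its maximum $s_c$. For $\alpha\ge2$ one has $3/4<\rho_c<1$. Put $s_*(\rho)=s(\min(\rho,\rho_c))$.

For $E>0$ let

$$z(g)=\frac{\xi'(q)}{1+\xi'(q)g}-\frac1{\alpha g}-E\xi''(q)g,\qquad z_*(E,q)=\max_{g>0}z(g). \tag{4}$$

The maximizer $g_*(E,q)$ is unique, because $g^2z'(g)$ is decreasing. Define the continuous function $\mathcal E$ by

$$\mathcal E(\rho)=E_{\rm RS}(\rho,s(\rho))\quad(\rho\le\rho_c),\qquad \mathcal E'(\rho)=z_*(\mathcal E(\rho),\rho)\quad(\rho\ge\rho_c). \tag{5}$$

A *trial pair* consists of $g>0$ and a bounded nondecreasing $\zeta:[s,\rho]\to[0,\infty)$. The zero-temperature Parisi functional of [1] reads, in our variables,

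$$\mathcal P(s,g,\zeta)=\frac{Y(s,s)}{X(s)}+\int_s^\rho\Big(\frac{\xi'}X-\frac1{\alpha\Lambda}\Big)dq, \tag{6}$$

$$\Lambda(q)=g+\int_q^\rho\zeta,\qquad X(q)=1+\xi'(\rho)g+\int_q^\rho\zeta\xi'.$$

### 3.2 The exact solution

**Theorem 1.** Let $\alpha\ge2$, let $I\subset(0,1)$ be a compact interval, and let $\varepsilon>0$. There are $\delta>0$ and $K_0$ such that, for $K\ge K_0$ and $\rho\in I$, the following hold whp.

(a) $|\min_{\mathcal S_\rho}E-\mathcal E(\rho)|\le\varepsilon$.

(b) Every $v\in\mathcal S_\rho$ with $E(v)\le\min_{\mathcal S_\rho}E+\delta$ satisfies $\operatorname{av}|m_l-\sqrt{s_*(\rho)}|\le\varepsilon$, and its test error is within $\varepsilon$ of

$$\epsilon_g(\rho)=\frac1\pi\arccos\frac{\xi\big(\sqrt{2s_*(\rho)/3}\big)}{\sqrt{\xi(2/3)\,\xi(\rho)}}. \tag{7}$$

Moreover $\mathcal E(\rho)=\min_{0\le s<\rho}\sup_{g,\zeta}\mathcal P$, with the minimum at $s_*(\rho)$. For $\rho\le\rho_c$ the supremum is attained at $\zeta=0$. For $\rho>\rho_c$ it is attained at a $\zeta$ that vanishes below $\rho_c$ and is continuous and strictly increasing on $[\rho_c,\rho]$.

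ERM with weight decay and a common free norm therefore reduces to minimizing $\mathcal E(\rho)+\lambda Q$ in one variable. A given norm is stationary for

$$\lambda(\rho)=-2(1-\rho)^2\mathcal E'(\rho).$$

### 3.3 Gradient descent reaches the minimum

The algorithm ignores very large residuals. Fix a smooth odd function $c$ that is concave on $[0,\infty)$, equal to the identity on $[0,1]$, and constant on $[2,\infty)$. Put $\ell_T(r)=T^2c(r/T)^2$ and $E_T=P^{-1}\sum_\mu\ell_T(r_\mu)$.

Let $\operatorname{grad}$ and $H$ be $K/2$ times the Riemannian gradient and Hessian of $E_T$ on $\mathcal S_\rho$. Let $H_-\succeq0$ be the negative part of $H$, and put $\|h\|^2=\operatorname{av}|h_l|^2$. Call $v$ an *$\iota$-local minimum* if

$$\|\operatorname{grad}\|\le\iota\qquad\text{and}\qquad N^{-1}\operatorname{tr}H_-\le\iota.$$

Given a schedule $\rho_0<\dots<\rho_J$, an *annealing path* is a sequence of $\iota$-local minima $v^j\in\mathcal S_{\rho_j}$ such that $E_T(v^{j+1})$ is at most the loss $E_T$ of $v^j$ rescaled to $\mathcal S_{\rho_{j+1}}$.

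**Theorem 2.** Let $\alpha\ge2$, let $\rho_0>0$ be small enough in terms of $\alpha$, and let $\rho_J<1$ and $\varepsilon>0$. Choose a fine enough schedule, then $T$ large, then $K$ large, then $\iota$ small, all independent of $N$. Then whp every annealing path satisfies

$$E(v^j)\le\min_{\mathcal S_{\rho_j}}E+\varepsilon\qquad\text{for all }j.$$

From any initial point, the projected gradient descent with Gaussian kicks described in Appendix F produces such a path whp. It uses a number of gradient evaluations independent of $N$.

The conclusion concerns the unclipped square loss.

## 4. Hessian Spectrum in Minimizers

Let $\mu_{E,q}$ be the free convolution of the Marchenko–Pastur law of ratio $1/\alpha$ and mean $\xi'(q)$ with the centered semicircle law of variance $E\xi''(q)/\alpha$. Its Stieltjes transform $\int(x-z)^{-1}d\mu_{E,q}=\alpha g$ solves $z=z(g)$, a cubic equation of the form found in [1]. Its left edge is $z_*(E,q)$, and the values $0<g<g_*$ parametrize the half-line to the left of that edge (see [12]).

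As in [1], let $\mathcal H=\frac N2\nabla_w^2E$ be the Hessian of the data term.

**Theorem 3.** In Theorem 1, $\delta$ and $K_0$ can be chosen so that the following also holds. At every $v$ as in (b), the empirical spectral law of $\mathcal H$ is within Wasserstein-1 distance $\varepsilon$ of the law of

$$2(1-\rho)\big(x-\rho\,\mathcal E'(\rho)\big),\qquad x\sim\mu_{\mathcal E(\rho),\rho}.$$

The left edge $z_-(\rho)$ of this law satisfies $z_->-\lambda(\rho)$ for $\rho<\rho_c$, and $z_-=-\lambda(\rho)$ for $\rho\ge\rho_c$.

## 5. Flatness marks the end of learning

By Theorems 1 and 3, all near-minimizers at a given norm share the same bulk curvature and the same test error. At fixed data, a relation between the two appears when the norm is varied. Let $\bar z(\rho)$ be the mean of the limiting spectrum.

**Corollary 4.** Let $\alpha\ge2$.

1. The gap $z_-(\rho)+\lambda(\rho)$ is positive if and only if $s_*'(\rho)>0$.
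2. On the whole marginal phase $\rho\ge\rho_c$, the overlap $s_*$ is constant and $\epsilon_g(\rho)$ is strictly increasing.
3. For $\rho>\max(\rho_c,\sqrt3/2)$, the mean curvature $\bar z(\rho)$ is strictly decreasing.

In the last range, of two global minimizers trained on the same data at different norms, the one with lower mean curvature generalizes strictly worse.

## 6. Discussion and limitations

Marginality plays two roles. It stops the growth of the overlap, and it makes optimization possible. At a local minimum, the derivative of the loss with respect to $\rho$ cannot exceed the spectral edge $z_*$. By (5), that edge is also the slope of the true minimum, so an annealing path cannot fall behind.

Our results have four limitations.

- Equality of the hidden-unit norms is imposed, although equality of their overlaps is proved.
- We treat classification with $\alpha\ge2$ only.
- The spectral statements concern the bulk and say nothing about outliers.
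- Theorem 2 uses a schedule for the norm, whereas the simulations of [1] keep the weight decay fixed.

## References

[1] B. L. Annesi, D. Straziota, E. M. Malatesta, *A flatness-generalization relation in the teacher-student tree-committee machine*, arXiv:2609.31101.

[2] S. Hochreiter, J. Schmidhuber, *Flat minima*, Neural Comput. 9 (1997).

[3] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio, *Sharp minima can generalize for deep nets*, ICML (2017).

[4] C. Baldassi, E. M. Malatesta, R. Zecchina, Phys. Rev. Lett. 123, 170602 (2019).

[5] B. L. Annesi, E. M. Malatesta, F. Zamponi, *Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks*, SciPost Phys. (2025).

[6] S. Franz, G. Parisi, P. Urbani, F. Zamponi, *Universal spectrum of normal modes in low-temperature glasses*, PNAS 112 (2015).

[7] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala, arXiv:2502.20003.

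[8] K. Asgari, A. Montanari, B. Saeed, arXiv:2502.01953.

[9] A. Montanari, B. Saeed, arXiv:2602.14969.

[10] A. Montanari, K. Zhou, arXiv:2606.28573.

[11] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math. 74 (2021).

[12] A. Montanari, E. Subag, arXiv:2306.13326.

[13] A. Montanari, E. Subag, arXiv:2611.28390.

[14] P. Urbani, *A continuous constraint satisfaction problem for the rigidity transition in confluent tissues*, J. Phys. A 56 (2023).

[15] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026).

[16] J.-C. Mourrat, *Nonconvex interactions in mean-field spin glass models*, Probab. Math. Phys. 2 (2021).

[17] D. Panchenko, *The free energy in a multi-species Sherrington–Kirkpatrick model*, Ann. Probab. 43 (2015).

[18] F. Camilli, P. Contucci, E. Mingione, arXiv:2612.04291.

[19] M. Sellke, *The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses*, Comm. Pure Appl. Math. 77 (2024).

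[20] M. Sellke, *On marginal stability in low temperature spherical spin glasses*, arXiv:2409.15728.

[21] B. Huang, M. Sellke, *Strong topological trivialization of multi-species spherical spin glasses*, arXiv:2308.09677.

[22] G. Parisi, G. Toulouse, J. Physique Lett. 41 (1980).

[23] F. Guerra, Comm. Math. Phys. 233 (2003).

[24] D. Panchenko, M. Talagrand, *Guerra's interpolation using Derrida–Ruelle cascades*, arXiv:0708.3641.

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge (2018).

[26] J. Silverstein, Z. Bai, J. Multivariate Anal. 54 (1995).

---

# Supplemental Information

## A. Setting and uniform estimates

Radii stay in a compact interval $I\subset(0,1)$. Constants $C$ may depend on $\alpha$ and $I$, and constants $C_K$ also on $K$ and $T$. An error $o(1)$ vanishes when $N\to\infty$, then $\iota\to0$, then $K\to\infty$, then $T\to\infty$. Such bounds hold whp for all weights simultaneously, with errors uniform in $\rho\in I$. We work on the likely event that each data block $(x_l^\mu)_\mu$ has operator norm at most $2\sqrt P$ and that all $|x_l^\mu|\le2\sqrt n$.

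Put $\psi=\ell_T'/2$. Then $\ell_T(r)$ increases to $r^2$ with $T$, $\psi^2\le\ell_T\le4T^2$, $\psi(r)$ lies between $0$ and $r$, and $|\psi'|\le C$. Write

$$\|B\|_P^2=P^{-1}\sum_\mu B_\mu^2,\qquad \psi_\mu=\psi(r_\mu),\qquad\tilde E=\|\psi\|_P^2,\qquad u_l^\mu=v_l\cdot x_l^\mu .$$

Let $\Pi_l$ be the projection orthogonal to $v_l$, and let $j^\mu=(f'(u_l^\mu)x_l^\mu)_l\in\mathbb R^N$. For $B',B\in\mathbb R^P$ define

$$M[B',B]=\frac1P\sum_\mu\Big(B'_\mu\, j^\mu j^{\mu\top}+\sqrt K B_\mu\bigoplus_lf''(u_l^\mu)(x_l^\mu x_l^{\mu\top}-\mathrm{Id})\Big),$$

$$R_l[B]=\frac{\sqrt K}{P\rho(1-\rho)}\sum_\mu B_\mu u_l^\mu f'(u_l^\mu).$$

Abbreviate $M=M[\psi',\psi]$, $R_l=R_l[\psi]$ and $\bar R=\operatorname{av}R_l$. Since $f''(u)=-uf'(u)/(1-\rho)$, differentiation gives

$$\operatorname{grad}_l=\frac{\sqrt K}P\sum_\mu\psi_\mu f'(u_l^\mu)\Pi_lx_l^\mu,\qquad H=M-\bigoplus_lR_l\ \text{ on the tangent space}, \tag{A1}$$

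$$\frac{\partial E_T}{\partial\rho_l}=\frac{R_l}K,\qquad \mathcal H=2(1-\rho)\Big(M[1,r]-\rho\bigoplus_lR_l[r]\Big). \tag{A2}$$

Here $\partial/\partial\rho_l$ changes the radius of unit $l$ at fixed direction.

**Lemma A.1.** Let $k$ be bounded and Lipschitz. For bounded $a_l\in\mathbb R^n$ and $\operatorname{av}t_l^2\le1$, set

$$Z_\mu(a,t)=K^{-1/2}\sum_lt_l\big(k(a_l\cdot x_l^\mu)-\mathbb Ek(a_l\cdot x_l^\mu)\big).$$

Whp $\|Z(a,t)\|_P\le C$ for all $a,t$, and $\|Z(a,t)-Z(a',t)\|_P\le C\sqrt\delta$ whenever $\max_l|a_l-a_l'|\le\delta\le1$.

*Proof.* By independence over $l$, an increment over distance $\delta$ has i.i.d. coordinates of sub-Gaussian norm at most $C\delta$. Its norm $\|\cdot\|_P$ exceeds $C'\delta\sqrt j$ with probability at most $e^{-C''jN}$, where $C''$ is as large as we wish if $C'$ is large. Chain along nets of mesh $2^{-j}$ and size $(C2^j)^N$, starting from $Z(0,t)=0$, and take $t$ in a $1/2$-net. ∎

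In particular $E\le C$ everywhere, so at most $CP/T^2$ residuals exceed $T$ in absolute value. Duality in $t$ gives

$$\operatorname{av}\Big(\frac1P\sum_\mu B_\mu\big(k(a_l\cdot x_l^\mu)-\mathbb Ek\big)\Big)^2\le\frac CK\|B\|_P^2,\qquad \operatorname{av}R_l[B]^2\le C\|B\|_P^2. \tag{A3}$$

Let $v^\tau$ be $v$ rescaled to radii $\rho+\tau t_l$, with $|t_l|\le1$. The lemma, applied to the odd functions $u\operatorname{erf}'(u)$ and $u^2\operatorname{erf}''(u)$, bounds the first two $\tau$-derivatives of $\hat y$ in $\|\cdot\|_P$. Hence

$$|E_T(v^\tau)-E_T(v)-\tau\operatorname{av}(t_lR_l)|\le C\tau^2. \tag{A4}$$

Let $\mathsf N$ denote blockwise normalization onto $\mathcal S_\rho$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. The map $\operatorname{grad}$ is $C_K$-Lipschitz.

**Lemma A.2.** Fix the data, $v$, and a tangent operator $B$ with $\|B\|_{\rm op}\le L$. Let $h=\varsigma B\eta/\sqrt n$, where $\varsigma\le1$ and $\eta$ is a standard Gaussian tangent vector. With probability tending to one, uniformly in $v$ and $B$,

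$$\operatorname{grad}(\mathsf N(v+h))=\operatorname{grad}(v)+Hh+O\big(\varsigma^2+\varsigma\|\operatorname{grad}(v)\|\big),$$

$$E_T(\mathsf N(v+h))=E_T(v)+2\langle\operatorname{grad}(v),h\rangle+\langle h,Hh\rangle+O(\varsigma^3).$$

The constants depend on $K,T,L$, but not on $N$.

*Proof.* Each $x_l^\mu\cdot h_l$ is Gaussian with variance at most $4L^2\varsigma^2$. Gaussian concentration of the $\ell^4$ norm gives $P^{-1}\sum_{\mu,l}(x_l^\mu\cdot h_l)^4=O(\varsigma^4)$. Now expand in the preactivations, in which the loss has bounded derivatives, and use the operator-norm bound on the data. ∎

## B. The scalar problem

### B.1 The replica symmetric branch

We have $2F'(s)=c_F/\sqrt{s(3/2-s)}$, with $c_F=2\kappa/\pi=0.7452\ldots$ Cauchy–Schwarz in (1) gives $F(s)^2\le\frac2\pi\xi(s)$, and therefore

$$Y(q,s)\ge1-\tfrac2\pi+\xi(q)-\xi(s). \tag{B1}$$

The function $A(q,\cdot)$ increases strictly from $0$ to $\infty$. Indeed, $\partial_sA>0$ is equivalent to

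$$Y\Big(\frac1s-\frac1{3/2-s}+\frac1{q-s}\Big)>2F'(s).$$

For $s\le3/4$ the bracket is at least $\max(1/s,1/(q-s))$. By (B1) the left side is then at least $(1-2/\pi)/s+2/\pi\ge0.96/\sqrt s$, while the right side is at most $0.87/\sqrt s$. For $s>3/4$ the bracket is at least $3$, so the left side exceeds $1.08$, while the right side is below $1.06$. Thus $s(q)$ is well defined and smooth.

Next, $\partial_qA$ has the sign of $\phi-1$, where

$$\phi(q,s)=(q-s)\big(\xi''/\xi'+\xi'/Y\big).$$

As $q$ goes from $s$ to $1$, $\phi$ goes from $0$ to $\infty$. Wherever $\phi=1$, both summands have positive $q$-derivative, since $1/(q-s)>\xi'/Y$ there. So $\phi=1$ at a unique, smoothly varying point $q_c(s)$, which minimizes $A(\cdot,s)$.

The minimum $A(q_c(s),s)$ increases strictly from $0$ to $\infty$. Let $s_c$ be the point where it equals $\alpha$, and let $\rho_c=q_c(s_c)$. Then $s(q)\le s_c$, and $s'(q)$ vanishes only at $\rho_c$. Since $s(q)\to0$ as $q\to0$,

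$$s'(q)>0\quad\text{and}\quad\phi(q,s(q))<1\qquad(q<\rho_c). \tag{B2}$$

Define

$$\gamma=\frac{\xi'(q)(q-s)}Y,\qquad\omega=\sqrt{\gamma/\alpha},\qquad g=\frac\omega{\xi'(q)(1-\omega)}. \tag{B3}$$

Suppose $\omega<1$, which holds whenever $\phi\le1$. Then

$$E_{\rm RS}=Y(1-\omega)^2=\max_{g'>0}\Big[\frac Y{1+\xi'g'}-\frac{q-s}{\alpha g'}\Big],$$

with the maximum at $g$. The bracket is $\mathcal P(s,g',0)$ at radius $q$. Differentiating gives

$$\operatorname{sign}\partial_sE_{\rm RS}=\operatorname{sign}(A-\alpha),\qquad\partial_qE_{\rm RS}=z(g),\qquad\alpha g^2z'(g)=1-\phi, \tag{B4}$$

where $z$ is taken at $E=E_{\rm RS}$. In particular $g<g_*$ if $\phi<1$, and $g=g_*$ if $\phi=1$.

**Lemma B.1.** Let $\alpha\ge2$ and $s_1=0.47$. Then $s_c>s_1$. For every $s\ge s_1$ we have $q_c(s)>3/4$, and $\gamma\le1/2$ at $(q_c(s),s)$.

*Proof.* Direct evaluation gives $A(0.77,0.47)=1.95\ldots<2$, so $s_c>s_1$.

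For $s\ge s_1$, (B1) gives $Y\ge0.363+0.72(q-s)$. If $x=3/4-s\in(0,0.28]$, then

$$\phi(3/4,s)\le\tfrac{12}7x+\frac{0.963x}{0.363+0.72x}<0.96.$$

Hence $q=q_c(s)>3/4$, and $y=\sqrt{1-q^2}<0.662$.

Suppose $\gamma>1/2$. The identity $\phi=1$ reads $(q-s)q/y^2=1-\gamma$, which gives $Y<2y/(\pi q)$. Also $q-s>Y/(2\xi')$, which gives $Y>0.363+0.56\,yY$. Together,

$$0.363<\frac{2y(1-0.56y)}{\pi q}<0.355,$$

a contradiction. ∎

### B.2 The marginal branch

**Lemma B.2.** Let $\alpha\ge2$, $s\ge s_1$ and $q_0=q_c(s)$. The solution of $E'=z_*(E,q)$ with $E(q_0)=E_{\rm RS}(q_0,s)$ exists and is positive on $[q_0,1)$. For each $\rho>q_0$ there is a trial pair with $\mathcal P(s,g,\zeta)=E(\rho)$, in which $\zeta$ vanishes below $q_0$ and is smooth, positive and strictly increasing on $[q_0,\rho]$.

*Proof.* We construct the solution from a function $\omega(q)$. Put

$$t=\frac{q^2}{1-q^2},\quad\gamma=\alpha\omega^2,\quad W=1-\gamma\omega,\quad u=3t+1-\gamma,\quad k=1-3\omega+2\gamma\omega.$$

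Note that $q\xi''/\xi'=t$, $q\xi'''/\xi''=1+3t$ and $qt'=2t(1+t)$. Starting from the value (B3) at $q_0$, solve

$$\frac{q\omega'}\omega=t-\frac{u(1-\omega)}{2W}=-\frac{1-\gamma}3-\frac{uk}{6W}. \tag{B5}$$

Since $\alpha\ge2$, we have $k\ge(1+\omega)(1-2\omega)^2\ge0$. So $\omega$ decreases. It stays positive because the right side is locally bounded. By Lemma B.1, $\gamma\le1/2$ and $u>4$ throughout.

Define

$$g=\frac\omega{\xi'(1-\omega)},\qquad E=\frac{\xi'^2(1-\omega)^2(1-\gamma)}{\gamma\xi''}.$$

Then $z'(g)=0$, so $g=g_*(E,q)$. Also $E(q_0)=E_{\rm RS}$, because $\phi=1$ there. Logarithmic differentiation with (B5) gives

$$E'=\xi'(1-\omega)\Big(1+\omega-\frac2{\alpha\omega}\Big)=z(g). \tag{B6}$$

So $E$ is the required solution.

On $[q_0,\rho]$ define

$$\frac{q\Lambda'}\Lambda=-\frac u{2W},\qquad\Lambda(\rho)=g(\rho),\qquad\zeta=-\Lambda',\qquad X=\frac{\xi'\Lambda}\omega.$$

By (B5), $X'=-\zeta\xi'$, and $X(\rho)=1+\xi'(\rho)g(\rho)$. These are the relations required in (6).

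We check that $\zeta$ increases. Differentiating $\zeta=u\Lambda/(2qW)$ gives

$$u\,\frac{q\zeta'}\zeta=6t^2+3t-(1-\gamma)+\Big(\frac{3\gamma\omega u}W-2\gamma\Big)\frac{q\omega'}\omega-\frac{u^2}{2W}.$$

Substituting (B5) and $t=(u-1+\gamma)/3$, the right side becomes $au^2+bu-\frac43(1-\gamma)$, where

$$a=\frac{1-2\gamma+\gamma(2-8\omega+9\omega^2-2\gamma\omega^2)}{6W^2}\ge\frac{1-2\gamma}6,\qquad b=\gamma-\frac13+\frac{2\gamma k}{3W}\ge\gamma-\frac13.$$

The first inequality uses $2-8\omega+9\omega^2-2\gamma\omega^2\ge2(1-2\omega)^2$. As $u>4$, we get $au+b\ge(1-\gamma)/3$. Hence

$$u\,q\zeta'/\zeta\ge(1-\gamma)(u-4)/3>0.$$

Finally, $S=X(1-\omega)=X-\xi'\Lambda$ satisfies $S'=-\xi''\Lambda$, $\Lambda/S=g$ and $S(\rho)=1$. Therefore

$$(E/S)'=\xi'/X-1/(\alpha\Lambda).$$

At $q_0$ we have $E/S=Y(1-\omega)/X=Y/X-(q_0-s)/(\alpha\Lambda)$. Integrating from $q_0$ to $\rho$ gives $\mathcal P=E(\rho)$. ∎

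Thus $\mathcal E$ is well defined and positive. By (B4) it is $C^1$ across $\rho_c$, with locally Lipschitz derivative.

### B.3 The optimal overlap

**Lemma B.3.** For every $\rho\in I$ and $s\in[0,\rho)$ there is a trial pair whose value $p(\rho,s)$ is at least $\mathcal E(\rho)$. Uniformly in $\rho\in I$:

- $p-\mathcal E$ is bounded away from zero when $s$ is bounded away from $s_*(\rho)$;
- $g$ and $\zeta$ are bounded above;
- when $s$ is bounded away from $\rho$, both $g$ and the length of the interval on which $\zeta=0$ are bounded below.

*Proof.* For $\rho\le\rho_c$ use the RS pair. The $s$-derivative of $\sqrt Y(1-\omega)$ has the sign of $A-\alpha$. So this function is minimal exactly at $s(\rho)$, where it is positive by (B2). In particular $\omega<1$ for all $s$.

Let $\rho>\rho_c$ and $s\ge s_1$. Use the RS pair if $\rho\le q_c(s)$, and Lemma B.2 otherwise. In the second case $\partial_qE_{\rm RS}=z_*$ at $q_c(s)$, so the motion of the starting point does not contribute to $\partial_sp$. Thus $\partial_sp$ is a positive multiple of $\partial_sE_{\rm RS}(q_c(s),s)$. In both cases $\partial_sp$ has the sign of $\min_{q\le\rho}A(q,s)-\alpha$. This quantity is strictly increasing in $s$ and vanishes at $s_c$.

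For $s<s_1$ use the pair of $s_1$, with $\zeta$ extended by zero. Then

$$\partial_sp=\frac1{\alpha\Lambda(s_1)}-\frac{2F'(s)}{X(s_1)}.$$

At $s=s_1$ this has the sign of $\min_{q\le\rho}A(q,s_1)-\alpha<0$. It stays negative for $s<s_1$, because $F'$ decreases on $(0,3/4)$.

The uniform statements follow from continuity and compactness on each side of $\rho_c$. ∎

## C. Lower bound on the training loss

Here we allow unequal radii $\rho_l$, which are needed for Theorem 3. A *band* is the set of $v$ with prescribed $\rho_l$ and $m_l$. On a band, $v_l=m_l\theta_l+b_l\sigma_l$, where $b_l^2=\rho_l-m_l^2$ and $\sigma_l$ is a unit vector in dimension $d=n-1$. Put

$$\rho=\operatorname{av}\rho_l,\qquad\bar b=\operatorname{av}b_l,\qquad s=\rho-\bar b^2,\qquad\bar D=\operatorname{av}D(m_l).$$

Let $\mathcal W(v)=(KN)^{-1/2}\eta\cdot v$, with $\eta$ an independent standard Gaussian vector.

**Proposition C.1.** Consider a band with $\bar b^2\le\min_l\rho_l$. Let $\Xi$ be smooth and increasing on $[s,\rho]$, with

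$$\Xi(q)\le\operatorname{av}\xi\big(\rho_l-(\rho-q)b_l/\bar b\big),\quad\text{with equality at }q=\rho. \tag{C1}$$

Let $(g,\zeta)$ be a trial pair. Suppose that, for some $q_0\in[s,\rho)$, $\zeta$ vanishes below $q_0$ and $\Xi(q_0)\ge\frac\pi2\bar D^2$. Define $\Lambda$ and $X$ as in (6), with $\Xi$ in place of $\xi$. Then for $\tau\in[0,1]$, whp on the whole band,

$$E_T-2\tau\mathcal W\ge\frac{1+\Xi(s)-2\bar D}{X(s)}+\int_s^\rho\Big(\frac{\Xi'}X-\frac1{\alpha\Lambda}\Big)dq-\alpha\Lambda(s)\tau^2-o(1).$$

The error is uniform when $g$, $1/g$, $\zeta$, $1/b_l$, $1/(\rho-q_0)$ and $\|\Xi\|_{C^2}$ are bounded.

We use two known tools.

*Cascades* [24, 16]. Take a Ruelle cascade with parameters $0=x_0<x_1<\dots<x_k<x_{k+1}=1$, and put $\pi_j=x_{j+1}-x_j$. Let the Hamiltonian depend on a leaf through independent marks on its ancestors, identically distributed at each level. Then:

- The mean log-partition function is computed by applying $x_j^{-1}\log\mathbb E_je^{x_j(\cdot)}$ at levels $j=k,\dots,1$, followed by the expectation at the root.
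- Given the root marks, the variance of the log-partition function is bounded in terms of the cascade parameters.
- Two replicas meet at level $j$ with averaged probability $\pi_j$.
- For a bounded vector function $\Phi$ of the spins and marks, $\mathbb E\langle\Phi^1\cdot\Phi^2\mid j\rangle$ is nonnegative and nondecreasing in $j$, being the second moment of a martingale.

*Synchronization* [17, Theorem 4]. Suppose that finitely many jointly exchangeable Gram arrays with unit diagonal satisfy the multi-species Ghirlanda–Guerra identities, that is, the identities for all powers of all nonnegative combinations of the arrays. Then each overlap is a nondecreasing function of their average.

*Proof of Proposition C.1.*

**Step 1: Gaussian replacement.** Let $\mathcal Z=\int e^{-\beta P(E_T-2\tau\mathcal W)/2}d\sigma$, with $d\sigma$ the uniform probability measure. A product of caps of radius $1/\beta$ has measure at least $(C\beta)^{-N}$. So Lemma A.1 gives

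$$\min(E_T-2\tau\mathcal W)\ge-\frac2{\beta P}\log\mathcal Z-C\beta^{-1/2}.$$

Moreover $\log\mathcal Z$ has variance $O(N)$, by the Efron–Stein and Gaussian Poincaré inequalities. It suffices to bound its mean for a fixed large $\beta$.

Replace the student output and the teacher preactivation by a Gaussian process $(Z(\sigma),Z^\star)$ with the same covariance, one example at a time. Each replacement changes a term $\mathbb E\log\langle e^{-\beta\ell_T/2}\rangle$, where the Gibbs measure is independent of that example. The argument of the logarithm lies in $[e^{-2\beta T^2},1]$, where the logarithm is a uniform limit of polynomials. For a polynomial, the change tends to zero as $K\to\infty$, uniformly in the replicas, by the central limit theorem for bounded independent vectors. The total error is therefore $o(1)P$.

Regressing on $Z^\star$, the Gaussian residual is $a_\mu+G_\mu(\sigma)$, with independent terms. With $c_0=\frac\pi2\bar D^2$, we have $\mathbb Ea_\mu^2=1+c_0-2\bar D$, and $G_\mu$ has covariance

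$$\mathcal R_{12}-c_0,\qquad\mathcal R_{12}=\operatorname{av}\xi(m_l^2+b_l^2\,\sigma_l^1\cdot\sigma_l^2).$$

**Step 2: interpolation.** Approximate $\zeta$ in $L^1$ by a step function, increasing $q_0$ if necessary. For large $\beta$ we can write $\zeta=\beta x_j$ on $(q_{j-1},q_j)$, where $q_0\le\dots\le q_k=\rho-g/\beta$. Inserting levels with $q_j=q_{j-1}$ makes $\max_j\pi_j$ as small as we wish. Set

$$p_{lj}=1-\frac{\rho-q_j}{b_l\bar b},\qquad J_l(h)=h_{lk}-\sum_{j=0}^k\pi_jh_{lj}p_{lj}.$$

For $t\in[0,1]$ use the residuals

$$r_\mu=a_\mu+\sqrt t\,G_\mu(\sigma)+\sqrt{1-t}\,\Big(G_\mu^0+\sqrt{\Xi(\rho)-\Xi(q_k)}\;\eta'_\mu\Big).$$

Here $G^0_\mu$ is a Gaussian field on the leaves, with covariance $\Xi(q_j)-c_0$ for leaves meeting at level $j$. The $\eta'_\mu$ are additional standard Gaussian spins, integrated in the partition function.

To the Hamiltonian $-\frac\beta2\sum_\mu\ell_T(r_\mu)$ add two terms.

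- The first is $\sqrt d\sum_l\mathsf h_l\cdot\sigma_l$. The coordinates of $\mathsf h_l$ are independent Gaussian leaf fields with covariances $0\le h_{l0}\le\dots\le h_{lk}$.
- The second is $N^{7/16}\sum_{i\le\log N}\mathsf a_iH_i$. The $H_i$ enumerate independent Gaussian fields with covariances $\big[(\mathsf w_0\,j/k+\sum_l\mathsf w_l\,\sigma_l^1\cdot\sigma_l^2)/(K+1)\big]^{\mathsf p}$, for rational $\mathsf w\in[0,1]^{K+1}$ and integer $\mathsf p\ge1$. Each is a sum of independent fields attached to the ancestors of the leaf.

Let $\mathcal F$ be $P^{-1}$ times the mean log-partition function. The second term changes $\mathcal F$ by at most $CN^{-1/8}\sum_i\mathsf a_i^2$. For $\varepsilon>0$ consider

$$\Psi(t,h,\mathsf a)=\mathcal F-\frac d{2P}\sum_lJ_l(h)-\varepsilon t-\sum_i(\mathsf a_i-1)^2.$$

**Step 3: the endpoint $t=0$.** Without the fields $H_i$, examples and spheres decouple at $t=0$. Put

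$$X_k=1+\beta(\Xi(\rho)-\Xi(q_k)),\qquad X_{j-1}=X_j+\beta x_j(\Xi(q_j)-\Xi(q_{j-1})).$$

As $T\to\infty$, the contribution of one example decreases to its square-loss value. Gaussian integration gives this value as

$$-\frac{\beta(1+\Xi(q_0)-2\bar D)}{2X_0}-\sum_{j=1}^k\frac1{2x_j}\log\frac{X_{j-1}}{X_j}-\frac12\log X_k. \tag{C2}$$

The convergence is uniform on compact parameter sets by Dini's theorem. It is unaffected by the inserted levels.

For one sphere, drop the index $l$. Compare with a Gaussian vector of covariance $B^{-1}\mathrm{Id}$, restricted to norm at least $\sqrt d$. The spherical average increases with the radius, so for all $B>0$,

$$\int e^{\sqrt d\,\mathsf h\cdot\sigma}d\sigma\le CB\sqrt d\,\exp\Big(\frac{|\mathsf h|^2}{2B}+\frac d2(B-1-\log B)\Big).$$

Define

$$L_k=1-p_k,\quad L_{j-1}=L_j+x_j(p_j-p_{j-1}),\quad B_0=1/L_0,\quad B_j=B_{j-1}+x_j(h_j-h_{j-1}),$$

and take $B=B_k$. Up to $\frac2d\log(CB_k\sqrt d)$, the contribution of the sphere multiplied by $2/d$ is at most

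$$U=\frac{h_0}{B_0}+\sum_{j=1}^k\frac1{x_j}\log\frac{B_j}{B_{j-1}}+B_k-1-\log B_k.$$

Summation by parts gives

$$J(h)=h_0L_0+\sum_{j=1}^k\frac{B_jL_j-B_{j-1}L_{j-1}}{x_j}+B_kp_k-B_0p_0.$$

Let $\varphi_j=B_jL_j-1-\log(B_jL_j)\ge0$, so that $\varphi_0=0$. Then

$$U-J(h)=S+\varphi_k-\sum_{j=1}^k\frac{\varphi_j-\varphi_{j-1}}{x_j}\le S,\qquad S=\frac{p_0}{L_0}+\sum_{j=1}^k\frac1{x_j}\log\frac{L_{j-1}}{L_j}+\log L_k. \tag{C3}$$

The inequality holds because $1/x_j$ decreases and exceeds $1$.

The numbers $\Lambda_j=\beta b_l\bar bL_{lj}$ do not depend on $l$, and $L_{lk}\le1$ for large $\beta$. Averaging over $l$,

$$\frac{\operatorname{av}S_l}\beta\le\frac{q_0-s}{\Lambda_0}+\sum_{j=1}^k\frac1{\beta x_j}\log\frac{\Lambda_{j-1}}{\Lambda_j}. \tag{C4}$$

**Step 4: the maximum of $\Psi$ is at $t=0$.** Inequality (C3) also holds with every $p_j$ raised by a small constant. Since the loss is bounded, $\Psi$ therefore tends to $-\infty$ linearly in $h$. It attains its maximum with $h$ bounded independently of $N$, and stationarity in $\mathsf a_i$ gives $\mathsf a_i\to1$.

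At the maximum, convexity of $\mathcal F$ in $\mathsf a_i$ gives

$$0\le\mathcal F(\mathsf a_i+y)-\mathcal F(\mathsf a_i)-y\,\partial_i\mathcal F\le y^2.$$

Letting $y\to0$ bounds the thermal standard deviation of $H_i$ by $O(N^{1/16})$. The log-partition function has variance $O(N)$. Its convexity, used with $y=\pm N^{-1/4}$, then gives $\mathbb E|\langle H_i\rangle-\mathbb E\langle H_i\rangle|=O(N^{5/16})$.

Both bounds are $o(N^{7/16})$. Gaussian integration by parts therefore yields the multi-species Ghirlanda–Guerra identities in every subsequential limit. By synchronization, the ranges of $\sigma_l^1\cdot\sigma_l^2$ at the different levels $j$ are ordered intervals in that limit. With $\bar p_{lj}=\mathbb E\langle\sigma_l^1\cdot\sigma_l^2\mid j\rangle\ge0$, it follows that

$$\limsup_N\mathbb E\langle|\sigma_l^1\cdot\sigma_l^2-\bar p_{lj}|\rangle\le2\max_j\pi_j. \tag{C5}$$

Increasing $h_{lj}$ for all $j\ge i$ is an admissible variation. So, at the maximum,

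$$\sum_{j\ge i}\pi_j(\bar p_{lj}-p_{lj})\ge0\qquad\text{for all }l,i. \tag{C6}$$

Let $\mathcal O_{12}=P^{-1}\sum_\mu\psi(r_\mu^1)\psi(r_\mu^2)$ and $\mathcal O_j=\mathbb E\langle\mathcal O_{12}\mid j\rangle$. Integrate by parts, including in $\eta'$. The diagonal terms cancel by the equality in (C1), which leaves

$$\partial_t\mathcal F=-\tfrac{\beta^2}2\,\mathbb E\big\langle\mathcal O_{12}(\mathcal R_{12}-\Xi(q_j))\big\rangle.$$

The numbers $q_{lj}=m_l^2+b_l^2p_{lj}=\rho_l-(\rho-q_j)b_l/\bar b$ are nonnegative. By (C5), convexity of $\xi$ on $[0,1)$, and (C1), we get for large $N$

$$\partial_t\mathcal F\le-\frac{\beta^2}2\operatorname{av}\Big[b_l^2\sum_j\pi_j\,\mathcal O_j\,\xi'(q_{lj})(\bar p_{lj}-p_{lj})\Big]+C\beta^2T^2\max_j\pi_j.$$

The sequence $\mathcal O_j\xi'(q_{lj})$ is nonnegative and nondecreasing. So the inner sum is nonnegative, by (C6) and Abel summation. With enough inserted levels we obtain $\partial_t\mathcal F<\varepsilon$, which forces $t=0$.

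**Step 5: conclusion.** Evaluate $\Psi$ at $t=1$, $\mathsf a_i=1$ and $h_{lj}=(\alpha\beta\tau b_l)^2n/d$. Up to negligible terms, $\mathcal F$ is then $P^{-1}\mathbb E\log\mathcal Z$, and $J_l=h_{l0}L_{l0}$. By Step 4, $P^{-1}\mathbb E\log\mathcal Z$ is at most the sum of

- the quantity (C2),
- $\operatorname{av}S_l/(2\alpha)$, which is bounded by (C4),
- $\alpha\beta\tau^2\Lambda_0/2+\varepsilon+o(1)$.

Multiply by $-2/\beta$. The two logarithmic sums become $\int\Xi'/X$ and $\int1/\Lambda$ over $[q_0,q_k]$. Letting $\beta\to\infty$ proves the claim. ∎

**Corollary C.2.** Fix $\tau\in[0,1]$. Whp, $E_T-2\tau\mathcal W\ge\mathcal E(\rho)-C\tau^2-o(1)$ on $\mathcal S_\rho$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $T$ and then large $K$, whp every $v$ with $E_T(v)\le\mathcal E(\rho)+\delta$ satisfies $\operatorname{av}|m_l-\sqrt{s_*(\rho)}|\le\varepsilon$.

*Proof.* By Lemma A.1 it suffices to treat finitely many bands with $b_l$ bounded below. Jensen's inequality allows $\Xi=\xi$ in (C1).

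The map $b\mapsto F(\rho-b^2)$ is strictly concave, because $(\rho-s)/(s(3/2-s))$ decreases in $s$. Hence $|\bar D|\le F(s)$, which also gives $\xi(s)\ge\frac\pi2\bar D^2$. Proposition C.1, with the pair from Lemma B.3, gives the lower bound

$$p(\rho,s)+\frac{2(F(s)-\bar D)}{X(s)}-C\tau^2-o(1).$$

Regard $s$ and $\bar D$ as continuous functions of the empirical law of the $m_l$. The equalities $s=s_*(\rho)$ and $\bar D=F(s)$ hold together only for the point mass at $\sqrt{s_*(\rho)}$. Compactness finishes the proof. ∎

Apply the corollary at a clipping level $T_0\ll T$, and recall that at most $CP/T^2$ residuals exceed $T$. This gives

$$\tilde E\ge P^{-1}\sum_{|r_\mu|\le T}r_\mu^2\ge\mathcal E(\rho)-o(1). \tag{C7}$$

The next lemma removes the clipping.

**Lemma C.3.** Fix $\delta\in(0,1)$. If $\tilde E(v)\le\mathcal E(\rho)+\delta$, then $E(v)\le\mathcal E(\rho)+C\delta+o(1)$.

*Proof.* Take $T_0$ large, and let $\mathcal A=\{E_{T_0}\le\mathcal E+2\delta\}$. Corollary C.2 with $\tau=\sqrt\delta$, together with Gaussian concentration, shows that whp $\mathbb E_\eta\sup_{\mathcal A}\mathcal W\le C\sqrt\delta$.

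For a set $S$ of $\lceil CP/T^2\rceil$ examples, let

$$\mathcal A_S=\Big\{P^{-1}\sum_{\mu\notin S}\ell_{T_0}(r_\mu)\le\mathcal E+\delta\Big\}.$$

For large $T$ we have $\mathcal A_S\subset\mathcal A$. The set $\mathcal A_S$ is independent of the examples in $S$.

For a unit vector $a\in\mathbb R^S$, the centered process $\sum_{\mu\in S}a_\mu\hat y^\mu(v)$ has sub-Gaussian increments of norm at most $C\|v-v'\|$. Talagrand's comparison inequality [25, §8.6] bounds its supremum over $\mathcal A_S$ by $C(\sqrt N\,\mathbb E_\eta\sup_{\mathcal A_S}\mathcal W+u)$, with probability at least $1-Ce^{-u^2}$.

Take $u^2=\delta N$. A union bound over $S$ and over a $1/2$-net of vectors $a$ costs only $e^{O(P\log T/T^2)}$. Hence $\sum_{\mu\in S}(\hat y^\mu)^2\le C\delta P$ on $\mathcal A_S$, simultaneously for all $S$.

Finally choose $S$ containing every example with $|r_\mu(v)|>T$. Then $v\in\mathcal A_S$, and the claim follows. ∎

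## D. Spectrum of the Hessian

**Lemma D.1.** For bounded continuous $\chi$, uniformly on $\mathcal S_\rho$,

$$\operatorname{av}\Big|n^{-1}\operatorname{tr}\chi(M)_{ll}-\int\chi\,d\mu_{\tilde E,\rho}\Big|=o(1).$$

For $(B',B)=(\psi',\psi)$ or $(1-\psi',r-\psi)$, also

$$N^{-1}\|M[B',B]\|_{\rm HS}^2\le C(\|B'\|_P^2+\|B\|_P^2)+o(1).$$

*Proof.* Fix $v$, and condition on the projections of the $x_l^\mu$ onto the span of $v_l$ and $\theta_l$. This fixes all scalar coefficients in $M$. Removing these directions changes $M$ by a matrix of rank $O(K)$ and norm at most $C_K$. The remaining entries of the data are independent Gaussians.

Let $\alpha g_l=n^{-1}\operatorname{tr}(M-z)^{-1}_{ll}$, with $\operatorname{Im}z\ge C$, and let $\Gamma=\operatorname{diag}(g_l)$. Define the $K\times K$ matrices

$$(S_\mu)_{ll'}=\frac{\psi'_\mu f'(u_l^\mu)f'(u_{l'}^\mu)}K+\delta_{ll'}\frac{\psi_\mu f''(u_l^\mu)}{\sqrt K}.$$

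Remove one example at a time, as in [26]. The Woodbury identity and concentration of Gaussian quadratic forms give, up to an error vanishing with $N$,

$$1+\alpha zg_l=\alpha g_l\,\frac KP\sum_\mu\Big(\big[S_\mu(1+\Gamma S_\mu)^{-1}\big]_{ll}-\frac{\psi_\mu f''(u_l^\mu)}{\sqrt K}\Big).$$

All inverses are bounded, since $\|\Gamma S_\mu\|_{\rm op}\le1/2$ for large $K$. By the Sherman–Morrison formula, $K$ times the summand equals

$$-g_l\psi_\mu^2f''(u_l^\mu)^2+\frac{\psi'_\mu f'(u_l^\mu)^2}{1+\psi_\mu'\operatorname{av}_{l'}g_{l'}f'(u_{l'}^\mu)^2}+O(T^3K^{-1/2}).$$

Differentiating (1) gives $\mathbb Ef'^2=\xi'(\rho)$ and $\mathbb Ef''^2=\xi''(\rho)$. Also $\psi'_\mu=1$ outside a fraction $C/T^2$ of the examples. Lemma A.1 and (A3), applied to $f'^2$ and $f''^2$, now give

$$\alpha g_l\Big(-z+\frac{\xi'}{1+\xi'\operatorname{av}g_{l'}}-\tilde E\xi''g_l\Big)=1+\epsilon_l,\qquad\operatorname{av}|\epsilon_l|=o(1).$$

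For large $\operatorname{Im}z$ this fixed-point equation is a contraction in $\operatorname{av}|\cdot|$. Its constant solution solves $z=z(g)$. Convergence of the Stieltjes transforms proves the first claim at $v$. The second follows by computing the conditional mean of the squared Hilbert–Schmidt norm.

It remains to make these statements uniform in $v$. On the operator-norm event, $g_l$ and $N^{-1/2}\|M[B',B]\|_{\rm HS}$ are $C_K/N$-Lipschitz functions of the unconditioned Gaussians. Fixed deviations from their medians therefore have probability at most $e^{-cN^2}$. Also

$$N^{-1/2}\|M(v)-M(v')\|_{\rm HS}\le C_K\|v-v'\|,$$

and likewise for the second choice of coefficients. A union bound over a net of size $e^{O(N)}$ concludes the proof. ∎

**Corollary D.2.** At every $\iota$-local minimum,

$$\bar R\le z_*(\mathcal E(\rho),\rho)+o(1). \tag{D1}$$

If $g$ stays in a compact subset of $(0,g_*(\tilde E,\rho))$ and $\varepsilon>0$, then also

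$$\frac1N\log\det(|H|+\varepsilon)+\alpha g\bar R\le\alpha\log(1+\xi'g)-\log(\alpha g)-\frac\alpha2\tilde E\xi''g^2-1+O(\varepsilon)+o(1). \tag{D2}$$

*Proof.* Write $\mu=\mu_{\tilde E,\rho}$. For bounded continuous $\chi$, Lemma D.1, (A1) and (A3) give

$$N^{-1}\operatorname{tr}H\chi(M)=\int(x-\bar R)\chi\,d\mu+o(1). \tag{D3}$$

If $\chi\ge0$, the left side is at least $-\iota\|\chi\|_\infty$. Concentrating $\chi$ near the left edge gives $\bar R\le z_*(\tilde E,\rho)+o(1)$. Since $z_*$ decreases in $E$, (C7) yields (D1).

For (D2), take $\chi(x)=1/(x-z(g))$ on the support of $\mu$, extended continuously between two positive constants. With $B=\chi(M)$, concavity of $\log\det$ gives

$$\log\det(|H|+\varepsilon)\le\operatorname{tr}B(H+2H_-+\varepsilon)-N-\log\det B+o(N).$$

By (D3), the left side of (D2) is therefore at most

$$\int\log(x-z(g))\,d\mu+\alpha gz(g)+O(\varepsilon)+o(1).$$

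The main term here and the main term of (D2) both have $g$-derivative $\alpha z(g)$. Their difference vanishes as $g\to0$, so they are equal. ∎

## E. Local minima in the replica symmetric phase

Let $\nu_v$ be the empirical law of the $m_l$, and write $b^2=\rho-m^2$. For $g>0$ and a continuous function $k$, define

$$V_\mu=\frac1{\sqrt K}\sum_lf'(u_l^\mu)\Big(\frac{g\,u_l^\mu}{\rho(1-\rho)}-k(m_l)\,\Pi_l\theta_l\cdot x_l^\mu\Big).$$

By (A1),

$$P^{-1}\sum_\mu\psi_\mu V_\mu=g\bar R+O(\|\operatorname{grad}\|). \tag{E1}$$

Suppose $K\to\infty$ and $\nu_v\to\nu$. Then the student output, the teacher preactivation and $V_\mu$ converge jointly to a centered Gaussian vector $(Z,Z^\star,V)$.

The $l$-th summand of $V_\mu$ equals $f'\,a_l\cdot x_l-gf''$, where $a_l=gv_l/\rho-k(m_l)\Pi_l\theta_l$. Gaussian integration by parts therefore gives

$$\operatorname{Cov}(V,Z)=\xi'g,\qquad\kappa\operatorname{Cov}(V,Z^\star)=\int D'(m)\frac{gm-kb^2}\rho\,d\nu,$$

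$$\operatorname{Var}V=\xi''g^2+\xi'\int\frac{g^2+k^2b^2}\rho\,d\nu.$$

With $r=Z-\operatorname{sign}Z^\star$ and $X=1+\xi'g$, define

$$\Sigma=\frac12\int\log\frac{b^2}{\alpha E\xi'g^2}\,d\nu-\frac12-\frac\alpha2E\xi''g^2+\alpha\vartheta E+\alpha\log\big(X\,\mathbb Ee^{-rV-\vartheta r^2}\big).$$

We only use $\vartheta$ close to $\frac12\operatorname{Var}V$. For every $\psi$ between $0$ and $r$,

$$-\psi V-\vartheta\psi^2\le\frac{V^2}{4\vartheta}\,\mathbf 1\{Z\operatorname{sign}V<1\}. \tag{E2}$$

Because $\operatorname{Cov}(V,Z)>0$, the event on the right has conditional probability at most $Ce^{-cV^2}$ given $V$. So the exponential of the right side is integrable, locally uniformly in the parameters. This justifies the limit $T\to\infty$ and the differentiations below.

**Lemma E.1.** Suppose $\Sigma<0$ at $(\rho,\nu,E)$ for some such $(g,k,\vartheta)$ with $g<g_*(E,\rho)$. Then $(\rho,\nu,E)$ has a neighborhood $\mathcal U$ with the following property. For $T$ large, then $K$ large, then $\iota$ small, and for each radius $\rho'$, whp no $\iota$-local minimum in $\mathcal S_{\rho'}$ has $(\rho',\nu_v,\tilde E)\in\mathcal U$.

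*Proof.* We choose $\varepsilon$ and $\mathcal U$ small, then $T$ and $K$ large, then $\varsigma$ small, then $\iota\le\varepsilon\varsigma/2$. Below, $\epsilon'$ denotes errors that these choices make arbitrarily small. If $\int\log b\,d\nu=-\infty$, truncate the logarithm from below.

Put $\mathsf v_l=P^{-1}\sum_\mu\psi_\mu^2f'(u_l^\mu)^2$. At most a fraction $4/L^2$ of the examples have $|u_l^\mu|>L$. So, near the given value of $E$, every $\mathsf v_l$ is bounded below by a positive constant independent of $K$. With (A3) this gives

$$\operatorname{av}\log\mathsf v_l\ge\log(E\xi')-\epsilon'. \tag{E3}$$

Let $\mathcal V$ be the set of points whose parameters lie in a slight enlargement of $\mathcal U$, and which satisfy (E3) and $\|\operatorname{grad}\|\le(1+\varepsilon)\varsigma$. With $dv$ the surface measure, set

$$\mathcal I=(2\pi e\varsigma^2/n)^{-N/2}\int_{\mathcal V}e^{-Pg\bar R(v)}\,dv.$$

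*A local minimum makes $\mathcal I$ large.* Suppose an $\iota$-local minimum $v$ has parameters in $\mathcal U$. Let

$$h=\varsigma(|H|+\varepsilon)^{-1}\eta/\sqrt n.$$

By Lemma A.2, with probability at least $1/2$ we have $\mathsf N(v+h)\in\mathcal V$, $|\eta|^2\ge(1-\varepsilon)N$, and a change of at most $\epsilon'$ in $\bar R$. On this event the density of $h$ is at most

$$(2\pi e\varsigma^2/n)^{-N/2}\det(|H|+\varepsilon)\,e^{\epsilon'N},$$

and the Jacobian of $\mathsf N$ is at least $e^{-\epsilon'N}$. So $N^{-1}\log\mathcal I$ is at least minus the right side of (D2), up to $\epsilon'$.

*The mean of $\mathcal I$ is small.* Fix $v$ and condition as in Lemma D.1. The part of $\operatorname{grad}_l$ orthogonal to $v_l$ and $\theta_l$ is Gaussian, with variance $\mathsf v_l/(\alpha n)$ per coordinate. Bounding its density by the maximum, the gradient condition has conditional probability at most

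$$\big(e\alpha\varsigma^2/(E\xi')\big)^{N/2}e^{\epsilon'N}.$$

By (E1), on $\mathcal V$,

$$e^{-Pg\bar R}\le e^{P\vartheta E+\epsilon'N}\prod_\mu e^{-\psi_\mu V_\mu-\vartheta\psi_\mu^2}.$$

The factors are i.i.d. and depend only on the conditioned variables. Their mean tends to $\mathbb Ee^{-rV-\vartheta r^2}$. The limit $K\to\infty$ holds because $\psi$ is bounded and $V_\mu$ is uniformly sub-Gaussian, and the limit $T\to\infty$ holds by (E2).

Finally, the surface measure at given $(m_l)$ is $\prod_l(2\pi eb_l^2/n)^{n/2}$ to exponential order. Multiplying these three estimates, $\mathbb E\mathcal I$ is at most $e^{N(\Sigma+\epsilon')}$ times the lower bound above. Markov's inequality concludes the proof. ∎

If $\nu$ is supported on $\{\pm\sqrt\rho\}$, then $\Sigma=-\infty$. Otherwise, note that $m\mapsto m/(b^2D'(m))$ is an increasing bijection from $(-\sqrt\rho,\sqrt\rho)$ onto $\mathbb R$. Define $m_1$, $b_1$ and $g$ by

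$$\frac{m_1}{b_1^2D'(m_1)}=\frac{\int mD'\,d\nu}{\int b^2D'^2\,d\nu},\qquad b_1^2=\rho-m_1^2,\qquad g=\frac{b_1}{\sqrt{\alpha E\xi'}}.$$

**Lemma E.2.** Let $\rho<\rho_c$, and suppose that

$$g<g_*(E,\rho)\qquad\text{and}\qquad\rho+b_1\sqrt\rho<3/2. \tag{E4}$$

Then $\Sigma<0$ for some $k$ and $\vartheta$, unless $\nu=\delta_{\sqrt{s(\rho)}}$ and $E=\mathcal E(\rho)$.

*Proof.* Take

$$\chi(m)=D'(m)/D'(m_1),\qquad k=g\chi m_1/b_1^2,\qquad\vartheta=\tfrac12\operatorname{Var}V.$$

The choice of $m_1$ makes $\operatorname{Cov}(V,Z^\star)=0$.

Regress all Gaussian variables on $V$ and substitute $V'=V+r\operatorname{Var}V$. This substitution has Jacobian $X$. It shows that $Xe^{-rV-\vartheta r^2}$ is a probability density. It also shows that, under this density, each jointly Gaussian variable $U$ is replaced by $U-r\operatorname{Cov}(U,V)/X$, and $r$ is replaced by $r/X$.

In particular, the last term of $\Sigma$ vanishes. Put $x=b^2/b_1^2$. Using $\int\chi(m-\chi m_1x)\,d\nu=0$, we obtain

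$$2\Sigma=\int\Big[\log x-\chi^2(x-1)-\frac{(\chi m-m_1)^2}\rho\Big]d\nu. \tag{E5}$$

Since $D'(m)\propto(3/2-m^2)^{-1/2}$, we have $\chi^{-2}=1+a(x-1)$, where $a=b_1^2/(3/2-m_1^2)$. Condition (E4) gives $a(1+\sqrt x)<1$, and in particular $a<1/2$. Hence:

- for $x>1$, $\ \log x<(x-1)/\sqrt x\le\chi^2(x-1)$;
- for $x<1$, $\ \log x<2(x-1)/(1+x)\le\chi^2(x-1)$.

So the integrand in (E5) is negative except at $m=m_1$.

It remains to treat $\nu=\delta_{m_1}$, where $\Sigma=0$. A small change of $\vartheta$ or $k$ makes $\Sigma$ negative unless both derivatives vanish. The $\vartheta$-derivative vanishes when

$$E=\mathbb Er^2/X^2.$$

For the $k$-derivative, put $U=-\partial V/\partial k$. Then $\mathbb E\,rU=-D'(m_1)b_1^2/\rho$ and $\operatorname{Cov}(U,V)=-\xi'kb_1^2/\rho$. So this derivative vanishes when

$$\frac{D'(m_1)}X=\xi'kE=\frac{m_1}{\alpha g}.$$

This forces $m_1>0$. Together with $b_1^2=\alpha E\xi'g^2$, the two equations give (B3), $A(\rho,m_1^2)=\alpha$ and $E=E_{\rm RS}(\rho,m_1^2)$. ∎

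**Proposition E.3.** Let $\rho_0$ be small enough, and let $\rho_-\in(\rho_0,\rho_c)$. There is $\delta_0>0$ such that, for $\rho\in[\rho_0,\rho_-]$, every $\iota$-local minimum with $E_T\le\mathcal E(\rho)+\delta_0$ satisfies $E\le\mathcal E(\rho)+o(1)$. At $\rho=\rho_0$ the conclusion holds for all $\iota$-local minima.

*Proof.* Condition (E4) holds at $(\delta_{\sqrt{s(\rho)}},\mathcal E(\rho))$. Its first part follows from (B2) and (B4). For the second, $\phi<1$ gives $b_1^2\rho<1-\rho^2$, so $\rho+b_1\sqrt\rho\le\sqrt2$.

By Corollary C.2 and (C7), for small $\delta_0$ the parameters of the points considered lie in a compact set on which (E4) holds. Remove from this set any neighborhood of the RS curve. By Lemma E.2, finitely many neighborhoods from Lemma E.1 cover the rest. Hence $\tilde E=\mathcal E+o(1)$, and Lemma C.3 gives the claim.

For small $\rho_0$, Lemma A.1 makes $\|\hat y\|_P$ uniformly small, so $\tilde E\in[1/2,2]$ on all of $\mathcal S_{\rho_0}$. Then $g=O(\sqrt{\rho_0})$, and (E4) holds for every $\nu$ not supported on $\{\pm\sqrt{\rho_0}\}$. The same covering argument now applies to all $\nu$. ∎

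## F. Proofs of the main results

**Annealing paths.** Put $\Delta_j=E_T(v^j)-\mathcal E(\rho_j)$ and $\tau_j=\rho_{j+1}-\rho_j$. By (A4),

$$\Delta_{j+1}\le\Delta_j+\tau_j\big(\bar R(v^j)-\mathcal E'(\rho_j)\big)+C\tau_j^2,\qquad|\bar R|\le C. \tag{F1}$$

Choose $\rho_-$ close to $\rho_c$, and take $\max_j\tau_j$ much smaller than $\delta_0$.

- For $\rho_j\le\rho_-$, Proposition E.3 and induction give $\Delta_j=o(1)$. Errors do not accumulate, because the proposition is applied afresh at each step.
- Between $\rho_-$ and $\rho_c$, (F1) adds at most $C(\rho_c-\rho_-+\max_j\tau_j)$.
- For $\rho_j\ge\rho_c$, (D1) and (5) give $\bar R-\mathcal E'\le o(1)$. So (F1) adds at most $o(1)+C\max_j\tau_j$ in total.

Thus all $\Delta_j$ are arbitrarily small. Lemma C.3 gives the same bound for $E(v^j)-\mathcal E(\rho_j)$, up to a constant factor. Corollary C.2 gives $\min E\ge\mathcal E-o(1)$. This proves the first part of Theorem 2.

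**The algorithm.** A *step* is the map $v\mapsto\mathsf N(v-a\operatorname{grad})$, with $a\le1/C_K$. Set $L=\lceil1/(a\iota)\rceil$, and take $\varsigma$ small. A *round* from $v$ computes two candidates:

1. one step from $v$;
2. $L$ steps from $\mathsf N(v+h_0)$, where $h_0=\varsigma\eta/\sqrt n$ and $\eta$ is a fresh Gaussian tangent vector.

If the better candidate lowers $E_T$ by at least $a\varsigma^4$, move to it and repeat. Otherwise output $v$ and rescale to the next radius. Each radius takes at most $1+4T^2/(a\varsigma^4)$ rounds.

If $\|\operatorname{grad}\|>\varsigma^2$, the first candidate succeeds. Otherwise put $h_i=(1-aH)^ih_0$. By Lemma A.2 and the Lipschitz property of a step, the $i$-th iterate lies within $O(\varsigma^2)$ of $\mathsf N(v+h_i)$, where the gradient is $O(\varsigma)$. So the second candidate changes the loss by

$$\varsigma^2N^{-1}\operatorname{tr}H(1-aH)^{2L}+O(\varsigma^3)\le\varsigma^2\Big(\frac1{2aL}-N^{-1}\operatorname{tr}H_-\Big)+O(\varsigma^3),$$

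up to an error vanishing with $N$. For small $\varsigma$ it therefore succeeds whenever $N^{-1}\operatorname{tr}H_->\iota$. With $\varsigma^2\le\iota$, every output is whp an $\iota$-local minimum. This proves Theorem 2. ∎

**Proof of Theorem 1.** Take $\rho_0<\min I$ and a schedule containing $\rho$. Global minimizers of $E_T$ form an annealing path, so the argument above proves (a).

Since $E_T\le E$, Corollary C.2 gives the overlaps in (b). Formula (7) follows from (1) and the central limit theorem in $K$.

Lemma B.3 gives $\sup_{g,\zeta}\mathcal P\ge\mathcal E$ for every $s$. Conversely, apply Proposition C.1 with an arbitrary trial pair to bands approximating a minimizer. There $s$ tends to $s_*(\rho)$ and $\bar D$ tends to $F(s_*(\rho))$. Part (a) then gives $\mathcal P(s_*(\rho),g,\zeta)\le\mathcal E(\rho)$. Section B.1 and Lemma B.2 provide the maximizers. ∎

**Proof of Theorem 3.** Let $v$ be a $\delta$-near-minimizer. Write $\epsilon'$ for errors that vanish in the limits of Appendix A followed by $\delta\to0$.

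We first show that the $R_l$ are nearly equal. Put $t_l=-\operatorname{sign}(R_l-\mathcal E'(\rho))$, and consider $v^\tau$ for small $\tau>0$. Its mean radius is $\rho'=\rho+\tau\operatorname{av}t_l$. By Theorem 1(b), its values $\rho_l$, $m_l$ and $b_l$ have variance at most $C\tau^2+\epsilon'$ over $l$.

Apply Proposition C.1 on a finite net of bands. Take $\Xi$ equal to the right side of (C1), and use the trial pair of Lemma B.3 at $(\rho',s)$. First-order terms in the deviations average to zero, so

$$\|\Xi-\xi\|_{C^1}+|\bar D-F(s)|\le C\tau^2+\epsilon'.$$

The remaining hypotheses hold with a margin, because $s$ is close to $s_*(\rho)>0$ and $\zeta$ vanishes on an interval to the right of $s$. Hence

$$E_T(v^\tau)\ge\mathcal E(\rho')-C\tau^2-\epsilon'.$$

Comparing with (A4) gives $\tau\operatorname{av}|R_l-\mathcal E'(\rho)|\le C\tau^2+\epsilon'$. Since $\tau$ is arbitrarily small,

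$$\operatorname{av}|R_l-\mathcal E'(\rho)|\le\epsilon'.$$

By (C7), $|\tilde E-\mathcal E|\le\epsilon'$ and $\|r-\psi\|_P\le\epsilon'$. Now combine (A2), (A3) and Lemma D.1. They show that $\mathcal H$ differs from $2(1-\rho)(M-\rho\mathcal E')$ by at most $\epsilon'$ in normalized trace norm. They also show that the spectral law of $M$ is close to $\mu_{\mathcal E,\rho}$ and has bounded second moment. This proves the convergence.

The left edge satisfies

$$z_-+\lambda=2(1-\rho)\big(z_*(\mathcal E,\rho)-\mathcal E'\big).$$

For $\rho<\rho_c$ this is positive, since $\mathcal E'=z(g)$ with $g<g_*$, by (B2) and (B4). For $\rho\ge\rho_c$ it vanishes by (5). ∎

**Proof of Corollary 4.** Parts 1 and 2 follow from Theorem 3, (B2) and (7). For part 3, equation (B6) gives

$$\bar z=2(1-\rho)(\xi'-\rho\mathcal E')=2(1-\rho)\xi'\,(1-\rho+\rho\omega^2)+4(1-\rho)\xi'\,\frac{\rho(1-\omega)}{\alpha\omega}.$$

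The first term is a product of positive decreasing functions. By (B5), $\rho$ times the logarithmic derivative of the second term equals

$$1-\frac t\rho-\frac t{1-\omega}+\frac u{2W}\le1-\frac{4t}{2-\omega}+\frac{3t+1}{2-\omega}.$$

Here we used $\rho<1$, $(2-\omega)^2\ge4(1-\omega)$ and $2W\ge2-\omega$. The right side is negative when $t>3$, that is, when $\rho>\sqrt3/2$. ∎
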